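# How Many Noise Components Does Dropout-Resilient Differential Privacy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In add-then-remove differential privacy, each of $n$ clients adds several independent noise components to its update. Once the dropouts are known, the clients open the seeds of the components that are no longer needed. The XNoise scheme of Dordis uses $T+1$ components per client to tolerate $T$ dropouts. We ask how far this count can be reduced, among all schemes that open whole components by a public rule and resist $c\ge1$ colluding clients.

For schemes that leave exactly the least possible noise after every tolerated dropout outcome, we determine the optimal count up to a constant factor for all parameters. When $T=\lfloor n/2\rfloor$ and $c=o(n)$, it is
$$\Bigl(\frac23+o(1)\Bigr)\frac{n}{\ln n}.$$
For $c\le n/2$, the count $T+1$ is asymptotically optimal if and only if $T=n^{o(1)}$.

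Approximate enforcement is much cheaper. If $T\le n/2$, $c\le n/4$ and $2^k\le(T+1)/4$, the least excess variance with $k$ components is $\Theta(2^{-k}cT/n^2)$ times the target. One component already matches the noise guarantee of XNoise.

## 1 Introduction

Distributed differential privacy (DP) lets the clients of a federated learning system protect an aggregate without trusting the server. Each client contributes part of the noise [1, 2, 3], and secure aggregation [4] hides the individual contributions. A client that drops out takes its part of the noise with it.

Jiang, Wang and Chen [5] address this in Dordis with a scheme called XNoise. Every client adds $T+1$ independent components, where $T$ is the dropout tolerance. The server later regenerates the surplus components from their seeds and subtracts them. The seeds are short, but each component is as long as the model. With $n$ sampled clients, the server regenerates up to $nT$ such vectors per round. Dordis reports that XNoise lengthens an unpipelined round by up to 34%.

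It is not clear how much of this cost is necessary. There are $T+1$ possible dropout counts, and $k$ components have $2^k$ subsets. This leaves the whole range from $\log_2(T+1)$ to $T+1$, and we know of no earlier result that narrows it. We make two contributions, both in the model of Definition 1 and with at least one colluding client.

First, we determine the cost of *exact* enforcement, which leaves the minimum noise for every tolerated outcome (§3). We find its order of magnitude for all parameters. When $T=n^{1-o(1)}$, we also find the constant: a client needs asymptotically **two components for every three primes** that divide
$$(n-c-T)(n-c-T+1)\cdots(n-c).$$
The construction combines short lattice vectors with codes that have many disjoint recovery sets.

Second, we determine up to a constant factor the excess noise with $k$ components, when $T\le n/2$, $c\le n/4$ and $2^k\le(T+1)/4$ (§4). These schemes are simple, and they treat the survivors unequally. The one-component scheme leaves no more noise than XNoise, and it reduces the server's work from $nT$ vectors to $T$.

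## 2 Background and Motivation

### 2.1 Scenario

**Noise.** As in [5], noise comes from a family that is closed under independent summation, such as the Gaussian or Skellam family. The *level* of a noise term is its variance, scaled so that the privacy target is level 1.

**Threat Model.** Of the $n$ sampled clients, at most $T\ge1$ drop out and at most $c\ge1$ collude with the server, where $n-T>c$. We treat the cryptographic layer as ideal. All parties agree on the survivor set $S$. The coalition learns only the sum of the survivors' messages, the opened components, and what its own members hold.

**Definition 1 (Decomposition scheme).** Client $i$ adds independent components of public levels $w_{i,1},\dots,w_{i,k_i}>0$. For every $S$ of size $s\ge n-T$, a public rule says which components of each survivor are retained. All others are opened and subtracted. Let $v_i(S)$ be the total level retained by client $i$, and let $V(S)=\sum_{i\in S}v_i(S)$. The scheme is *private* if
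$$\sum_{i\in S\setminus C}v_i(S)\ge1\qquad\text{for all such }S\text{ and all }C\subseteq S\text{ with }|C|=c. \tag{1}$$

Clients may use different levels, and the rule may depend on the whole set $S$.

### 2.2 The Minimum Noise Level

The following is a standard averaging bound together with its equality case. Appendix A gives the proof.

**Proposition 1.** A private scheme has $V(S)\ge s/(s-c)$. Equality holds if and only if $v_i(S)=1/(s-c)$ for every $i\in S$.

The *excess* of a private scheme is $\max_S\bigl(V(S)-s/(s-c)\bigr)$. A private scheme is *exact* if its excess is zero.

**Existing Solution and Limitations.** XNoise uses the levels $1/n$ and $\frac1{n-j}-\frac1{n-j+1}$ for $1\le j\le T$. To resist collusion, it multiplies them by $t/(t-c)$, where $t$ is the secure aggregation threshold. Completing a round with $T$ dropouts requires $t\le n-T$. Hence XNoise leaves noise of level
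$$\frac{t}{t-c}\ \ge\ \frac{n-T}{n-T-c}. \tag{2}$$

Replacing $n$ by $n-c$ in the levels and omitting the multiplier makes the scheme exact. This *retuned XNoise* still has $T+1$ components, and it is our baseline for exact enforcement.

## 3 Exact Noise Enforcement

Put
$$M=n-c,\qquad N=T+1,\qquad I=\{M-N+1,\dots,M\}.$$
Let $r$ be the least length of a list of positive reals whose subset sums include $1/x$ for every $x\in I$.

By Proposition 1, every client in an exact scheme has at least $r$ components. Conversely, giving all clients an optimal list produces an exact scheme. Thus $r$ is precisely the optimal count.

### 3.1 Technical Intuition

This subsection is informal, and takes $N$ comparable to $M$.

**Primes Force Components.** Choose one target $1/x$ for each large prime dividing a member of $I$. Combine these targets with random integer coefficients of size about $M$. The sum determines all the coefficients, so it carries about $\ln M$ units of information per prime.

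The same sum is an integer combination of the component levels. Each coefficient in that combination varies over a range of only about $M^{3/2}$. A component can therefore account for at most $3/2$ primes.

**Multiples Are Almost Free.** Suppose we have $R$ numbers, which we call generators. After adding $o(R)$ parity terms, every multiple of a generator with coefficient $o(\sqrt R)$ is a subset sum.

**Three Primes Share Two Generators.** Modulo 1, three fractions with prime denominators near $M$ satisfy a relation with coefficients near $M$. They are then typically integer combinations of two generators, with coefficients near $\sqrt M$. This is slightly too large for the previous step. We therefore chain overlapping relations, so that $3h+1$ primes share $2h+1$ generators and the coefficients stay polynomially below $\sqrt M$.

The construction works with signed reals modulo 1. Turning these into positive variances costs only $O(\ln M)$ further components.

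### 3.2 The Optimal Count for Every Tolerance

**Theorem 1 (All tolerances).** Let $2\le N\le M$.

(a) With absolute implied constants,
$$r=\Theta\!\left(\frac{N\ln(eM/N)}{\ln M}\right).$$

(b) If $M>N^{2N-1}$, then $r=N$.

(c) Along any sequence with $M\to\infty$, we have $r/N\to1$ if and only if $\ln N/\ln M\to0$.

So retuned XNoise has exactly the optimal count when the tolerance is very small. It loses a logarithmic factor when a constant fraction of the clients may drop out.

### 3.3 The Sharp Constant under Heavy Dropout

Let $\omega$ be the number of primes that divide at least one member of $I$.

**Theorem 2 (Two components per three primes).** If $M\to\infty$ and $N=M^{1-o(1)}$, then
$$r=\bigl(\tfrac23+o(1)\bigr)\,\omega .$$
In particular, if $N/M\to\rho\in(0,1]$ and $J=\lfloor1/\rho\rfloor$, then
$$r=\bigl(\tfrac23+o(1)\bigr)\Bigl(\frac1J+\rho\sum_{j=1}^{J-1}\frac1j\Bigr)\frac{M}{\ln M}.$$

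The middle factor equals 1 for every $\rho\ge1/2$. Once a scheme tolerates the loss of half the clients, further tolerance is free to first order. The case $N=M$ says that the shortest list whose subset sums include $1,\frac12,\dots,\frac1M$ has length $(\frac23+o(1))M/\ln M$.

Both theorems are proved in Appendix A.

## 4 Approximate Noise Enforcement

**Technical Intuition.** Exactness forces all survivors to retain the same level. If a small excess is allowed, they can be split between two nearby levels. The size of the upper group then fine-tunes the total. Collusion costs only $c$ times the gap between the two levels.

### 4.1 Two Schemes

Fix a public order on the clients, and put
$$G=\frac1{n-T-c}-\frac1{n-c}.$$

**One Component.** Each client adds one component of level $1/(n-T-c)$. The first $n-T$ survivors retain it, and the others open it. At least $n-T-c$ retained components are honest, so (1) holds. For every $S$, the total $V(S)$ equals the right side of (2). The server regenerates at most $T$ vectors.

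**Two Adjacent Levels.** For $k\ge2$, let $\Delta=G/(2^{k-1}-1)$. Each client uses the $k$ levels
$$\frac1{n-c},\quad\Delta,\quad2\Delta,\quad\dots,\quad2^{k-2}\Delta,$$
and always retains the first. Given $S$, write $1/(s-c)=\ell+\theta\Delta$, where $\theta\in[0,1]$ and both $\ell$ and $\ell+\Delta$ are attainable totals. The first $\lceil\theta(s-c)\rceil+c$ survivors retain $\ell+\Delta$. The others retain $\ell$.

### 4.2 Optimality

Let $E_k$ be the infimum of the excess over private schemes with at most $k$ components per client.

**Theorem 3 (Components versus excess).** Let $T\le n/2$, $c\le n/4$ and $k\ge1$.

(a) The schemes of §4.1 are private, and they give $E_k\le 43\cdot 2^{-k}cT/n^2$.

(b) If $2^k\le(T+1)/4$, then $E_k\ge\frac1{64}\cdot2^{-k}cT/n^2$.

(c) If $k<r$, then $E_k\ge\frac12n^{-2k-3}$.

The proof is in Appendix B.

## 5 Numerical Comparison

Table 1 evaluates the formulas above. Its entries are calculated bounds, not measurements.

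**Table 1.** Costs for $n=100$, $T=40$, $c=1$ and $t=60$.

| Scheme | Components per client | Vectors regenerated, at most | Excess, at most |
|---|---|---|---|
| XNoise | 41 | 4000 | $6.9\times10^{-3}$ |
| Retuned XNoise | 41 | 4000 | $0$ |
| One component | 1 | 40 | $6.9\times10^{-3}$ |
| Two levels, $k=4$ | 4 | 300 | $2.0\times10^{-3}$ |
| Two levels, $k=8$ | 8 | 700 | $1.1\times10^{-4}$ |

The construction behind Theorem 2 is asymptotic, and we claim no gain from it at this size.

## 6 Discussion

**Shared Seeds.** One might hope to avoid the exact lower bounds with correlated noise, such as pairwise cancelling terms. The following extension, proved in Appendix A, rules this out for linear Gaussian schemes.

**Proposition 2.** Let the $Z_j$ be independent standard Gaussian vectors, each held by a fixed set of clients. Suppose that client $i$ adds $\sum_ja_{ij}Z_j$ over the vectors it holds, with fixed real coefficients, and that the server subtracts the opened vectors. Measure privacy by the level of the unopened noise that no colluder holds. If the scheme is private and $V(S)=s/(s-c)$ for every tolerated $S$, then every client holds at least $r$ vectors.

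**Scope.** Our lower bounds count sampled components. They do not bound communication, since related seeds can be compressed. They also do not cover secretly chosen levels, model-sized corrections, or noise sampled inside a general secure computation.

**Remaining Gaps.** We do not determine the leading constant of $r$ when $N=M^{\alpha}$ for a fixed $\alpha\in(0,1)$. The bounds on $E_k$ also do not match for $\log T\ll k<r$.

## 7 Related Work

Distributed noise generation goes back to Dwork et al. [1], and it is combined with secure aggregation in [2, 3]. Capano et al. [6] survey the area, including the inflation of noise against collusion. Baek et al. [7] handle dropout by having survivors send correction vectors. The closest work is Dordis [5], from which we take the decomposition model and the telescoping levels. It proves no lower bound on the number of components.

The quantity $r$ is a positive-weight version of the subset-sum rank studied by Moulton [8], Develin [9] and Mills [10]. Grozev [11] recently proved lower bounds with leading coefficient $2/3$ for certain rapidly growing sequences, including the factorials. His approach uses a growth condition on successive ratios, whereas our targets may all lie within a factor of two. Bleicher and Erdős [12] count the subset sums *of* the unit fractions, which is the converse question. We know of no earlier determination of their subset-sum rank.

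Our exact lower bounds adapt known counting arguments. Moulton used counting and announced an entropy bound for subset-sum rank (see [8, 11]). The square-root gain from concentration is that of Erdős and Rényi [13] for coin weighing. Lemma 2 is the Steiner-system code of Fazeli, Vardy and Yaakobi [14], read over the reals. The main new step is the matching construction, which combines that code with the lattices of Lemma 5.

## 8 Conclusion

For decomposition schemes under collusion, the cost of exact noise enforcement is governed by the primes that divide the possible numbers of honest survivors. When $T=n^{1-o(1)}$, two components per three primes are asymptotically necessary and sufficient. Almost all of this cost comes from exactness. One component matches the guarantee of XNoise, and in the range of Theorem 3(b) the optimal excess decays like $2^{-k}$.

## References

[1] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.

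[2] P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML 2021.

[3] N. Agarwal, P. Kairouz, Z. Liu. The Skellam mechanism for differentially private federated learning. NeurIPS 2021.

[4] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.

[5] Z. Jiang, W. Wang, R. Chen. Dordis: Efficient federated learning with dropout-resilient differential privacy. EuroSys 2024. arXiv:2209.12528.

[6] F. Capano, J. Böhler, B. Weggenmann. SoK: Enhancing cryptographic collaborative learning with differential privacy. SaTML 2026. arXiv:2601.09460.

[7] C. Baek, S. Kim, D. Nam, J. Park. Enhancing differential privacy for federated learning at scale. IEEE Access 9, 2021.

[8] D. P. Moulton. Representing powers of numbers as subset sums of small sets. J. Number Theory 89, 2001.

[9] M. Develin. On optimal subset representations of integer sets. J. Number Theory 89, 2001.

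[10] D. Mills. Some observations on subset sum representations. Integers 6, A25, 2006.

[11] D. Grozev. Ordered linear dependence and subset-sum rank. arXiv:2612.10695, 2026.

[12] M. N. Bleicher, P. Erdős. The number of distinct subsums of $\sum_1^N1/i$. Math. Comp. 29, 1975.

[13] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci. 8, 1963.

[14] A. Fazeli, A. Vardy, E. Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241, 2015.

[15] W. M. Schmidt. On heights of algebraic subspaces and diophantine approximations. Ann. of Math. 85, 1967.

[16] J. W. S. Cassels. An Introduction to the Geometry of Numbers. Springer, 1959.

## Appendix A: Proofs for Exact Enforcement Results

We write $\pi(\cdot)$ for the prime counting function, and use the prime number theorem freely. Every prime up to $N$ divides a member of $I$, so $\omega\ge\pi(N)$. Listing the targets themselves shows that $r\le N$.

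### A.1 Reduction to Subset Sums

**Proof of Proposition 1.** Averaging (1) over $C$ gives $(1-c/s)V(S)\ge1$. If equality holds, then (1) is an equality for every $C$. Since $1\le c<s$, we can exchange any two survivors between $C$ and its complement for some $C$. Hence all $v_i(S)$ are equal, and their value is $1/(s-c)$. The converse is immediate. ∎

**Proof of Proposition 2.** Fix $S$. An unopened $Z_j$ contributes the level $(\sum_{i\in S}a_{ij})^2$. If this is nonzero, then $Z_j$ has $q\ge1$ surviving holders. A random $c$-subset of $S$ misses them with probability $\binom{s-q}{c}/\binom sc$. This is at most $1-c/s$, and strictly less if $q\ge2$.

Privacy and $V(S)=s/(s-c)$ therefore force every contributing vector to have exactly one surviving holder. The proof of Proposition 1 now applies. It shows that $1/(s-c)$ is a subset sum of $(a_{ij}^2)_j$ for each $i\in S$. Every client lies in a survivor set of each tolerated size, so it holds at least $r$ vectors. ∎

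### A.2 Lower Bounds

Let $w\in\mathbb R^r$ be an optimal list. For each $x\in I$, choose $A_x\in\{0,1\}^r$ with $\langle A_x,w\rangle=1/x$. For any coefficients $a_x$,
$$\text{the vector }\sum_xa_xA_x\text{ determines the number }\sum_x a_x/x. \tag{3}$$

**Lower Bounds in Theorem 1.** Let $L=\operatorname{lcm}(I)$. As the integers $a_x$ range over $0\le a_x<x$, the sums $\sum_xa_x/x$ fill the group $\frac1L\mathbb Z/\mathbb Z$. Each coordinate of $\sum_xa_xA_x$ takes at most $NM$ values. By (3),
$$L\le(NM)^r. \tag{4}$$

The partial fraction identity
$$\sum_{j=0}^{N-1}\frac{(-1)^j\binom{N-1}{j}}{M-N+1+j}=\frac1{N\binom MN}$$
shows that $L\ge\binom MN\ge(M/N)^N$. Also $\operatorname{lcm}(1,\dots,N)$ divides $L$, so $\ln L=\Omega(N)$ by Chebyshev's estimate. Together these give $\ln L=\Omega(N\ln(eM/N))$. With (4), this proves the lower bound in (a).

We also have $(M/N)^N\le(NM)^r$. If $r\le N-1$, this implies $M\le N^{2N-1}$, which proves (b). The same inequality gives
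$$\frac rN\ge\frac{\ln M-\ln N}{\ln M+\ln N},$$
which proves the "if" direction of (c). ∎

**Lower Bound in Theorem 2.** Let $Q=\lfloor N/\ln M\rfloor$, and let $P$ be the set of primes above $Q$ that divide a member of $I$. Since $\pi(Q)=o(\pi(N))$, we have $|P|=(1-o(1))\omega$.

For each $p\in P$, choose a multiple $x_p\in I$. For large $M$ we have $Q>\sqrt M$. So $p^2\nmid x_p$, and no other member of $P$ divides $x_p$.

The sums $\sum_pa_p/x_p$ with $a\in\{0,\dots,Q-1\}^P$ are distinct. Indeed, suppose that two coefficient vectors differ at $p$. In the difference of their sums, the term indexed by $p$ is the only one of negative $p$-adic valuation.

Now choose $a$ uniformly. Each coordinate of $\sum_pa_pA_{x_p}$ is a sum of at most $M$ independent variables in $[0,Q]$. By Hoeffding's inequality, it differs from its mean by more than $Q\sqrt{M\ln M}$ with probability at most $2/M^2$. Since $r\le M$, at least half of the vectors $a$ have no such coordinate. By (3),
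$$\tfrac12Q^{|P|}\le\bigl(2Q\sqrt{M\ln M}+1\bigr)^r.$$
Taking logarithms and using $\ln Q\sim\ln M$ gives $r\ge(\frac23-o(1))\omega$. ∎

### A.3 Building Blocks

A list of reals, of any signs, *covers* a number if some subset sum is congruent to that number modulo 1.

**Lemma 1 (Positive levels).** If a list of $k\ge1$ reals covers $1/x$ for every $x\in I$, then $r\le k+\lceil\log_2(kM)\rceil+1$.

*Proof.* Let $l=\lceil\log_2(kM)\rceil$. Reduce each entry modulo $2^{-l}$ into $[0,2^{-l})$. The subset that covered $1/x$ now has a sum $\sigma\in[0,1/M]$ with $\sigma\equiv1/x\pmod{2^{-l}}$. Hence $1/x-\sigma$ is a multiple of $2^{-l}$ in $[0,1]$, so it is a subset sum of $1,\frac12,\dots,2^{-l}$. Append these numbers and delete all zeros. ∎

**Lemma 2 (Cheap multiples).** Let $u_1,\dots,u_R$ be reals, and let $B\ge1$ be an integer. There is a list of at most $R+2B\sqrt R+2B^2+1$ reals whose subset sums include $bu_i$ for all $i$ and all integers $|b|\le B$.

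*Proof.* Choose a prime $q$ between $\max(B,\sqrt R)$ and twice that number. Place the $u_i$ at distinct points of $\mathbb F_q^2$, and fix $B$ directions. The list consists of:

- all the $u_i$;
- for each of the $Bq$ lines in these directions, a parity entry equal to minus the sum of the $u_i$ on that line;
- one last entry that makes the whole list sum to zero.

Consider one of the $B$ chosen lines through the point of $u_i$. Its parity entry and its other $u_j$ sum to $-u_i$. These $B$ subsets are disjoint, because the lines meet only at that point. For $0\le b\le B$, the union of $b$ of them sums to $-bu_i$, and its complement sums to $bu_i$. ∎

**Lemma 3 (Small primes).** For $z\le M$, some list of at most $4\pi(z)+O(M^{3/4})$ reals covers $1/x$ for all positive integers $x\le M$ with no prime factor above $z$.

*Proof.* Let $q_p$ be the largest power of $p$ that is at most $M$. By partial fractions, $1/x\equiv\sum_{p\mid x}b_p/q_p\pmod1$ for some integers $0\le b_p<q_p$.

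For each $p\le\sqrt M$, include $2^i/q_p$ for $0\le i\le\log_2M$. These $O(\sqrt M\ln M)$ entries handle all terms with $p\le\sqrt M$.

At most one prime $p>\sqrt M$ divides $x$, and it has $q_p=p$. Write $b_p$ with four digits in base $B=\lceil M^{1/4}\rceil$. For each $i\in\{0,1,2,3\}$, apply Lemma 2 to the numbers $B^i/p$ with $\sqrt M<p\le z$. Each of the four lists has at most $\pi(z)+O(M^{3/4})$ entries and supplies one digit. ∎

**Lemma 4 (Short generators).** Let $1\le h<g$, and let $Y\in\mathbb Z^{h\times g}$ satisfy $Y\mathbb Z^g=\mathbb Z^h$. Suppose that the rows of $Y$ have Euclidean norm at most $D$. Suppose also that no nonzero $v\in\mathbb Z^g$ with $Yv=0$ has $\|v\|_\infty\le H$.

Then there is an integer $g\times(g-h)$ matrix $F$, with entries $O_g(D^h/H^{g-h-1})$, that has the following property. Every $\xi\in\mathbb R^g$ with $Y\xi\in\mathbb Z^h$ is congruent modulo $\mathbb Z^g$ to $Fu$ for some $u\in\mathbb R^{g-h}$.

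*Proof.* The integer points of a rational subspace and those of its orthogonal complement form lattices of equal determinant [15]. By Hadamard's inequality, $\Lambda=\ker Y\cap\mathbb Z^g$ therefore has determinant at most $D^h$.

Minkowski's second theorem [16] says that the product of the $g-h$ successive minima of $\Lambda$ is $O_g(\det\Lambda)$. Each minimum exceeds $H$, so the largest is $O_g(D^h/H^{g-h-1})$. Let the columns of $F$ be independent vectors attaining the minima. They span $\ker Y$ over $\mathbb R$.

Given $\xi$, choose $\zeta\in\mathbb Z^g$ with $Y\zeta=Y\xi$. Then $\xi-\zeta\in\ker Y$. ∎

We use the following count twice. For nonzero integers $a,b$ and any integer $d$,
$$\#\bigl\{(y,y')\in\{1,\dots,M\}^2:ay+by'=d\bigr\}\le1+\frac{M\gcd(a,b)}{\max(|a|,|b|)}. \tag{5}$$
It holds because any two solutions differ by a multiple of $(b,-a)/\gcd(a,b)$.

**Lemma 5 (Grouping primes).** Fix $h\ge1$, put $\kappa=1/(9h(3h+1))$, and let $M$ be large in terms of $h$. Let $P$ be any set of at least $M^{1-\kappa}$ primes in $(\sqrt M,M]$.

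Then there are distinct $p_0,\dots,p_{3h}\in P$ and an integer $(3h+1)\times(2h+1)$ matrix $F$, with entries $O_h(M^{1/2-1/(8h+4)})$, that have the following property. For all integers $a_0,\dots,a_{3h}$, some $u\in\mathbb R^{2h+1}$ satisfies $(Fu)_j\equiv a_j/p_j\pmod1$ for every $j$.

*Proof.* Implied constants may depend on $h$. For $1\le i\le h$, call $\{3i-3,3i-2,3i-1,3i\}$ the $i$-th *window*, and call its last three indices *fresh*. Given a tuple $p$ of distinct primes from $P$, define $Y$ by
$$(Yv)_i=\sum_{j=3i-3}^{3i}p_jv_j .$$

The indices $3i-2$ and $3i-1$ lie only in window $i$, and they carry coprime entries. Hence $Y\mathbb Z^{3h+1}=\mathbb Z^h$. The rows of $Y$ have norm at most $2M$, and $Y$ maps $(a_j/p_j)_j$ to an integer vector.

Define $H$ by $H^{2h+1}=M^{h-1/(8h)}$. Then $H<\sqrt M$ and
$$M^h/H^{2h}=M^{1/2-1/(8h+4)}.$$
By Lemma 4, it suffices to find a tuple $p$ for which $Yv=0$ has no nonzero integer solution with $\|v\|_\infty\le H$. We count the pairs $(p,v)$ in which $v$ is such a solution.

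*Active windows.* Call a window *active* if $v$ does not vanish on it. An active window cannot have just one nonzero entry. It cannot have just two either, since $p_jv_j=-p_{j'}v_{j'}$ would force $|v_j|\ge p_{j'}>H$. So every active window has at least two nonzero fresh entries.

*Choices per window.* Fix the nonempty set of active windows. Choose $(p_0,v_0)$ first, and then choose the fresh pairs $(p_j,v_j)$ window by window. Put $\beta=H^2\ln M/M$.

1. The pair $(p_0,v_0)$ has $O(MH)$ choices if window 1 is active, and at most $M$ choices otherwise.

2. An inactive window has at most $M^3$ choices.

3. An active window has $O(M^3\beta)$ choices. To see this, select two fresh indices at which $v$ is nonzero. The third fresh pair has $O(MH)$ choices. The window's equation then fixes the contribution of the selected two. By (5), the number of choices for them is at most
$$\sum_{1\le|a|,|b|\le H}\Bigl(1+\frac{M\gcd(a,b)}{\max(|a|,|b|)}\Bigr)\le4H^2+8M\sum_{b\le H}\tau(b)=O(MH\ln M).$$
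Here $\tau$ counts divisors, and we used $\sum_{a\le b}\gcd(a,b)\le b\,\tau(b)$.

4. An active window $i$ followed by an inactive one has $O(M^3\beta/H)$ choices. In this case $v_{3i}=0$, so the third fresh pair has only $M$ choices.

*Total count.* If all windows are active, there are $O(M^{3h+1}H\beta^h)$ pairs. Otherwise, either window 1 is inactive or item 4 applies to some window. In both cases no factor $H$ remains from item 1. Since $\beta<1$, there are then $O(M^{3h+1}\beta)$ pairs.

We have $H\beta^h=M^{-1/(8h)}\ln^hM$ and $\beta\le M^{-1/(2h+1)}\ln M$. Summing over the sets of active windows, at most $M^{3h+1-1/(8h)+o(1)}$ tuples $p$ admit a solution. The number of tuples of distinct primes from $P$ is at least $(1-o(1))M^{3h+1-1/(9h)}$, which is larger. ∎

### A.4 Upper Bounds

All lists below have length polynomial in $M$, so Lemma 1 adds $O(\ln M)$ entries.

**Upper Bound in Theorem 2.** Fix $h\ge1$ and put $z=N/h$. Call a prime *large* if it exceeds $z$ and divides a member of $I$. For large $M$ we have $z>\sqrt M$. Lemma 3 covers every target whose denominator has no large prime factor.

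Every other member of $I$ has the form $jp$, where $p$ is large and $j\le M/z=M^{o(1)}$. A large prime $p$ has at most $h$ multiples in $I$. Let $L_p$ be the product of their cofactors $j$. Then $L_p\le(M/z)^h=M^{o(1)}$, and $p\nmid L_p$ because each $j<p$. Choose $a_p$ with $L_pa_p\equiv1\pmod p$. For each multiple $jp\in I$,
$$\frac1{jp}-\frac{L_p}{j}\cdot\frac{a_p}{p}\ \in\ \frac1j\,\mathbb Z. \tag{6}$$

Apply Lemma 5 repeatedly to the large primes. This gives $R\le\omega/(3h+1)$ disjoint groups and leaves fewer than $M^{1-\kappa}$ primes ungrouped. Each group $\gamma$ has generators $u_{\gamma,1},\dots,u_{\gamma,2h+1}$ that represent its fractions $a_p/p$.

By (6), each target $1/(jp)$ with $p$ in group $\gamma$ satisfies
$$\frac1{jp}\equiv\frac bj+\sum_{l=1}^{2h+1}b_l\,u_{\gamma,l}\pmod1. \tag{7}$$
Here $b$ and the $b_l$ are integers with $0\le b<j$ and $|b_l|\le B$, for a common integer bound $B=M^{1/2-1/(8h+4)+o(1)}$.

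Concatenate the following lists.

1. The list of Lemma 3, with at most $4\pi(N/h)+O(M^{3/4})$ entries.
2. The targets of the ungrouped primes, with at most $hM^{1-\kappa}$ entries.
3. All fractions $b/j$ with $0\le b<j\le M/z$, with $M^{o(1)}$ entries.
4. For each $l\le2h+1$, the list of Lemma 2 for $(u_{\gamma,l})_\gamma$. Each has at most $R+M^{1-1/(8h+4)+o(1)}$ entries.

The terms of (7) come from different lists, so the concatenation covers every target. Since $\omega\ge\pi(N)=M^{1-o(1)}$, all the error terms are $o(\omega)$. Also $\pi(N/h)\le(1/h+o(1))\omega$. Lemma 1 gives
$$r\le\Bigl(\frac{2h+1}{3h+1}+\frac4h+o(1)\Bigr)\omega .$$
As $h$ is arbitrary, $\limsup r/\omega\le2/3$.

It remains to evaluate $\omega$ when $N/M\to\rho$. A prime is counted exactly when it lies in $[(M-N+1)/j,\,M/j]$ for some $j\ge1$. For fixed $j_0$, the intervals with $j>j_0$ contain at most $(1/j_0+o(1))M/\ln M$ primes in total. Apply the prime number theorem to the other intervals, and let $j_0\to\infty$. This shows that $\omega\ln M/M$ tends to the measure of $\bigcup_{j\ge1}[(1-\rho)/j,\,1/j]$.

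The intervals with $j\ge J$ merge into $(0,1/J]$, up to an endpoint. Those with $j<J$ have length $\rho/j$ and meet the others only at endpoints. This gives the stated formula. ∎

**Upper Bound in Theorem 1(a).** If $N<M^{0.9}$, the bound $r\le N$ suffices. Otherwise, apply Lemma 3 with $z=N$ and list the remaining targets individually.

The denominator of each remaining target has a prime factor above $N$. Such a prime divides only one member of $I$, and it divides $\binom MN$. So there are at most $\ln\binom MN/\ln N$ remaining targets. By Lemma 1,
$$r\le4\pi(N)+\frac{N\ln(eM/N)}{\ln N}+O(M^{3/4})=O\!\left(\frac{N\ln(eM/N)}{\ln M}\right).\qquad∎$$

**The "Only If" Direction of Theorem 1(c).** Passing to a subsequence, suppose that $N\ge M^\alpha$ for a fixed $\alpha>0$. Fix $g\ge4$ with $12/(g+1)<\alpha$. At least half of $I$ lies in $[M/2,M]$. Choose there $R=\lfloor N/(2g)\rfloor$ disjoint blocks of $g$ consecutive integers.

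For a block $x_1,\dots,x_g$, choose $y_1,\dots,y_g$ independently and uniformly from $\{1,\dots,M\}$. Let $Y$ be the row $(x_1y_1,\dots,x_gy_g)$.

Every prime $p$ fails to divide at least two of the $x_j$. So it divides all entries of $Y$ with probability at most $p^{-2}$. Since $\sum_pp^{-2}<1/2$, we have $Y\mathbb Z^g=\mathbb Z$ with probability greater than $1/2$.

A nonzero integer solution of $Yv=0$ has two nonzero entries $v_i,v_j$. They satisfy $\gcd(v_ix_i,v_jx_j)\le|v_iv_j|\gcd(x_i,x_j)\le g|v_iv_j|$. By (5), a fixed nonzero $v$ with $\|v\|_\infty\le H$ is therefore a solution with probability at most $(1+2gH)/M^2$.

Take $H$ to be a sufficiently small constant multiple of $M^{2/(g+1)}$. A union bound over at most $(2H+1)^g$ vectors shows that, for large $M$, such a solution exists with probability at most $1/2$.

Some $Y$ thus satisfies the hypotheses of Lemma 4 with $D=\sqrt g\,M^2$. It maps $(1/x_j)_j$ to the integer $\sum_jy_j$. So, modulo 1, the $g$ targets of the block are integer combinations of $g-1$ generators, with coefficients
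$$O_g(M^2/H^{g-2})=O_g(M^{6/(g+1)})=o(\sqrt N).$$

Apply Lemma 2 once for each of the $g-1$ generator positions, across all blocks. List the other $N-gR$ targets individually. Lemma 1 gives
$$r\le(g-1)R+(N-gR)+o(N)=\Bigl(1-\frac1{2g}+o(1)\Bigr)N.\qquad∎$$

## Appendix B: Proofs for Approximate Enforcement Results

**Proof of Theorem 3(a).** The hypotheses give
$$G=\frac{T}{(n-c)(n-T-c)}\le\frac{16T}{3n^2}.$$
The one-component scheme has excess $cG$, which proves the case $k=1$.

For $k\ge2$, the upper group has $\lceil\theta(s-c)\rceil+c\le s$ members. After any $c$ survivors are removed, at least $\theta(s-c)$ of those members remain. The honest noise is thus at least $(s-c)(\ell+\theta\Delta)=1$, so the scheme is private. Moreover,
$$V(S)\le s\ell+(\theta s+c+1)\Delta=\frac s{s-c}+(c+1)\Delta .$$
Finally, $(c+1)\Delta\le8cG/2^k\le43\cdot2^{-k}cT/n^2$. ∎

The lower bounds rest on a quantitative form of Proposition 1.

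**Lemma 6 (Stability).** Let $T\le n/2$ and $c\le n/4$. A private scheme with excess $E$ satisfies, for every tolerated $S$,
$$\sum_{i\in S}\Bigl|v_i(S)-\frac1{s-c}\Bigr|\le\frac{2n}{c}E .$$

*Proof.* Let $\mu=V(S)/s$. Suppose that $q$ of the deviations $v_i(S)-\mu$ are positive, and let $W$ be their sum. The other deviations sum to $-W$.

We claim that the $c$ largest deviations sum to at least $cW/s$. If $q\ge c$, their sum is at least $cW/q\ge cW/s$. If $q<c$, it is at least
$$W-\frac{c-q}{s-q}W\ \ge\ \Bigl(1-\frac cs\Bigr)W\ \ge\ \frac{cW}{s},$$
because $c\le s/2$.

Apply (1) with these $c$ clients as the coalition. It gives $(s-c)\mu-cW/s\ge1$. Hence
$$E\ \ge\ s\Bigl(\mu-\frac1{s-c}\Bigr)\ \ge\ \frac{cW}{s-c}.$$
By the triangle inequality, the sum in the lemma is at most $2W+E\le(2s/c)E$. ∎

For the rest of this appendix, consider a private scheme with excess $E$ and at most $k$ components per client. Fix nested survivor sets, one of each size from $n-T$ to $n$. At least $n/2$ clients lie in all $N$ of these sets. Call them *persistent*.

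**Proof of Theorem 3(b).** The $N$ targets $1/(s-c)$ are at least $1/n^2$ apart. Put $\delta=N/(8\cdot2^kn^2)$.

A client has at most $2^k$ attainable totals, and each is within $\delta$ of at most $2\delta n^2+1$ targets. So at most $N/4+2^k\le N/2$ targets are within $\delta$ of an attainable total. Each persistent client therefore accumulates an error of at least $N\delta/2$ over the $N$ sets.

Summing Lemma 6 over these sets gives
$$\frac n2\cdot\frac{N\delta}2\le N\cdot\frac{2n}cE .$$
Thus $E\ge c\delta/8\ge cT/(64\cdot2^kn^2)$. ∎

**Proof of Theorem 3(c).** Fix a persistent client. For $x\in I$, let $A_x\in\{0,1\}^k$ record the components it retains when $s-c=x$. Consider the linear program
$$\text{minimize }\varepsilon\quad\text{subject to}\quad w\ge0,\qquad|\langle A_x,w\rangle-1/x|\le\varepsilon\ \ (x\in I).$$

The feasible region lies in the nonnegative orthant of $\mathbb R^{k+1}$, so the optimum $\varepsilon^*$ is attained at a vertex. Since $k<r$, we have $\varepsilon^*>0$.

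The vertex is determined by $k+1$ tight constraints with coefficients in $\{0,\pm1\}$. Cramer's rule expresses $\varepsilon^*$ as a quotient. Its denominator has absolute value at most $(k+1)!\le n^{k+1}$, because $k+1\le r\le n$. Its numerator is a nonzero integer combination of at most $k+1$ fractions $1/x$, so it has absolute value at least $n^{-k-1}$.

Hence $\varepsilon^*\ge n^{-2k-2}$. The client's actual levels miss some target by at least $\varepsilon^*$. Lemma 6 now gives $E\ge c\,\varepsilon^*/(2n)\ge\frac12n^{-2k-3}$. ∎
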